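# Tight bounds on separating modal formulas in passive learning settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that searches for a formula separating positive from negative examples needs to know when to give up. Bordais and Neider showed that, in every fragment of modal logic, formulas with at most $2^n$ sub-formulas suffice for Kripke structures with $n$ states in total. Their lower bound is $2^{n/25}$ and uses five actions.

We determine how far this upper bound can be lowered for each of the 32 fragments given by a subset of $\{\neg,\wedge,\vee,\Diamond,\Box\}$, with one action and a fixed finite set of propositions. For seven fragments it is optimal up to a constant factor. Consequently, their $2^n$ bounds for CTL, ATL and PCTL are also reached, up to a constant factor, by a fragment of each logic. For the fragment $\{\Box,\vee\}$, the worst-case size is
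$$2^{(1/2+o(1))\,n\log_2\log_2 n/\sqrt{\log_2 n}},$$
although its dual $\{\Diamond,\wedge\}$ is among the seven. For the other 24 fragments, it is constant, linear, quadratic or $e^{(1+o(1))\sqrt{n\ln n}}$.

## 1 Introduction

Specifications are hard to write by hand, which motivates inferring them from examples. In passive learning, one is given positive and negative models and seeks a formula that holds in the former and fails in the latter. Common methods try candidates of increasing size, by constraint solving [NG18] or by enumeration [VFB24]. A separating formula need not exist, especially when the operators are restricted. Such a search therefore needs a bound on the size of a smallest solution.

Bordais and Neider [BN25], extending [BNR24], obtain such bounds by counting the semantic values that sub-formulas can take. For every fragment of modal logic, CTL, ATL and PCTL, their bound is $2^n$, where $n$ is the total number of states. From automata of [EKSW05], they derive a lower bound of $2^{n/25}$ for some negation-free modal fragments with five actions. This leaves three questions open. Is the base 2 correct? Is it reached with a single action, as in CTL? Which fragments allow an earlier stop?

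The closest lower bounds come from automata theory, with letters in the role of actions. Ryzhikov [Ryz24] constructs nondeterministic automata whose shortest mortal words have length $2^n-1$ over $n$ letters, $2^{(n-4)/2}$ over three, and $2^{(n-2)/3}$ over two. De Bondt [dB18] obtains subset synchronization lengths $\Omega(2^n/\sqrt n)$ over large alphabets and $\Omega((3-\varepsilon)^{n/3})$ over two letters. All these constructions need several letters, and those with base 2 need alphabets that grow with $n$.

On the logical side, partition refinement gives small distinguishing formulas for the full logic [Cle90, WMS21]. Separability by diamonds and conjunctions is characterized by products and simulations [FJL+19]. On finite words, all LTL fragments without negation and until have polynomial separating formulas [MFL23]. Operator fragments of modal logic are surveyed in [BCGM26].

**Our contributions.** Section 2 fixes the setting: one action, a fixed finite set of propositions, and no graded modalities.

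In Section 3, we state Theorem 6, which gives the worst-case size of separating formulas for all 32 fragments. Its first four rows follow from standard techniques. The last two are the main results. One is the optimality of $2^n$ up to a constant factor. The other is an intermediate growth rate for $\{\Box,\vee\}$, which we determine including the leading constant of the exponent.

In Section 4, we deduce tight bounds for fragments of CTL, ATL and PCTL, and for the description logic $\mathcal{EL}$ with one role.

In Section 5, we present the lower bounds, which rest on three different constructions. The longer proofs are in the appendices.

## 2 Definitions

We write $[i,j]$ for an interval of integers and $\log$ for $\log_2$. We fix a finite non-empty set $\mathsf{Prop}$ of propositions.

### 2.1 Modal logic and Kripke structures

**Definition 1** (Kripke structures). A *structure* is a tuple $K=(Q,I,\delta,\pi)$ with a finite set of states $Q$, a non-empty set $I\subseteq Q$ of initial states, a successor function $\delta:Q\to2^Q$ and a labeling $\pi:Q\to2^{\mathsf{Prop}}$. It is *pointed* if $|I|=1$, and *non-blocking* if every state has a successor.

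**Definition 2** (Formulas). For $O\subseteq\{\neg,\wedge,\vee,\Diamond,\Box\}$, the *$O$-formulas* are built from the propositions with the operators in $O$. A state satisfies $\Diamond\varphi$ if some successor satisfies $\varphi$, and $\Box\varphi$ if all successors do. A structure satisfies $\varphi$ if all its initial states do. The *size* $\mathsf{sz}(\varphi)$ is the number of distinct sub-formulas of $\varphi$.

These are the conventions of [BN25]. The size always exceeds the *depth*, which is the maximal nesting of modalities. A formula without $\neg$ and $\vee$ is a conjunction of propositions and modal formulas, called its *conjuncts*. *Disjuncts* are defined dually.

We write $\top$ for a state labeled $\mathsf{Prop}$ whose only successor is itself, and $\bot$ for an unlabeled such state. Every negation-free formula is true at $\top$ and false at $\bot$.

### 2.2 Separating formulas

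**Definition 3** (Worst-case size). A *sample* is a pair $(\mathcal P,\mathcal N)$ of finite non-empty sets of structures. A formula *separates* it if it is satisfied by every structure of $\mathcal P$ and by none of $\mathcal N$. Over all samples with at most $n$ states in total that some $O$-formula separates, $s_O(n)$ is the maximal size of a smallest separating $O$-formula. We define $s^\bullet_O(n)$ in the same way for samples of pointed structures.

It suffices to prove lower bounds with one proposition $p$, since all propositions can be given the truth set of $p$. The next two lemmas simplify the constructions further.

**Lemma 4.** *Let $\bar O$ be obtained from $O$ by exchanging $\wedge$ with $\vee$ and $\Diamond$ with $\Box$. Then $s^\bullet_O=s^\bullet_{\bar O}$.*

*Proof.* Complement all labels and exchange $\mathcal P$ and $\mathcal N$. At each state, the dual of a formula now has the opposite of the formula's former value. ∎

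**Lemma 5** (Proof A). *Consider a $\{\Diamond,\wedge\}$-separable sample of non-blocking structures over $r$ propositions. It can be turned into such a sample over one proposition, with the same initial states and $2r+2$ more states per structure, without decreasing the minimal size of a separating $\{\Diamond,\wedge\}$-formula.*

## 3 Main results

### 3.1 Main theorem

**Theorem 6.** *With one action and a fixed finite non-empty set of propositions, $s_O(n)$ grows as follows.*

| Operators $O$ | Fragments | $s_O(n)$ |
|---|---|---|
| no modality | 8 | $\Theta(1)$ |
| a modality, $\neg$, and at least one of $\wedge,\vee$ | 9 | $\Theta(n)$ |
| a modality, both $\wedge$ and $\vee$, and no $\neg$ | 3 | $\Theta(n^2)$ |
| $\{\Diamond\}$, $\{\Box\}$, $\{\Diamond,\vee\}$, $\{\Box,\wedge\}$ | 4 | $e^{(1+o(1))\sqrt{n\ln n}}$ |
| $\{\Box,\vee\}$ | 1 | $2^{(1/2+o(1))\,n\log\log n/\sqrt{\log n}}$ |
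| $\{\Diamond,\wedge\}$, $\{\Diamond,\Box,\wedge\}$, $\{\Diamond,\Box,\vee\}$, $\{\Diamond,\Box\}$, $\{\neg,\Diamond\}$, $\{\neg,\Box\}$, $\{\neg,\Diamond,\Box\}$ | 7 | $\Theta(2^n)$ |

*The same table holds for $s^\bullet_O(n)$, except that $\{\Diamond,\wedge\}$ moves to the fifth row.*

*Proof.* Proposition 8 gives the first four rows. The fifth follows from Proposition 7, Proposition 11 and Lemma 4. In the last row, the upper bound is $s_O(n)\le2^n$ [BN25, Corollary 20], and the lower bounds are Propositions 12, 13 and 14. All lower bounds except Proposition 12 hold for pointed samples. Finally, $s^\bullet_{\{\Diamond,\wedge\}}=s^\bullet_{\{\Box,\vee\}}$ by Lemma 4. ∎

### 3.2 Upper bounds

A formula fails in a structure as soon as it fails at one initial state. With $\Box$ and $\vee$, it is then enough to follow one state per negative structure. The first half of the next proof is the usual product construction (see e.g. [FJL+19]). The second half uses the fact that there are few small structures.

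**Proposition 7.** $\log s_{\{\Box,\vee\}}(n)\le(\frac12+o(1))\,n\log\log n/\sqrt{\log n}$.

*Proof.* Take a separable sample. We may assume that its negative structures $K_1,\dots,K_k$ are pairwise non-isomorphic. Let $\Pi:=Q_1\times\dots\times Q_k$ be the product of their state sets. Let $R$ consist of the states of the positive structures and a state $\top$.

Call $(\bar q,r)\in\Pi\times R$ *good* if some $\{\Box,\vee\}$-formula is true at $r$ and false at every component of $\bar q$. Its *rank* is the least depth of such a formula. By induction on the rank, we choose such a formula $\varphi_{\bar q,r}$ for each good pair.

Take one of least depth, and a disjunct of it that is true at $r$. If this disjunct is a proposition, we choose it. Otherwise it is $\Box\psi$. Then $\psi$ is false at all components of some tuple $\bar q'$ of successors of $\bar q$, and true on $\delta(r)\cup\{\top\}$. We let
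$$\varphi_{\bar q,r}:=\Box\bigvee_{r'\in\delta(r)\cup\{\top\}}\varphi_{\bar q',r'}.$$
Each pair adds at most $n+1$ sub-formulas.

Now let $\bar q$ be a tuple of initial states that falsify a given separating formula. The disjunction of the $\varphi_{\bar q,r}$ over all positive initial states $r$ is separating, and has size $O(n^2|\Pi|)$.

To bound $|\Pi|$, fix $\varepsilon\in(0,1)$ and let $m:=\lfloor(1-\varepsilon)\sqrt{\log n}\rfloor$. Up to isomorphism, there are at most $m\,2^{m^2+(|\mathsf{Prop}|+1)m}$ structures with at most $m$ states. For large $n$, this is at most $n^{1-\varepsilon}$. Moreover, $\log x\le x(\log m)/m$ for $x>m\ge3$. Hence
$$\log|\Pi|\le n^{1-\varepsilon}\log m+\frac{n\log m}{m}=\frac{1+o(1)}{2(1-\varepsilon)}\cdot\frac{n\log\log n}{\sqrt{\log n}}.$$
As $\varepsilon$ is arbitrary, the claim follows. ∎

**Proposition 8** (Proof B). *The first four rows of Theorem 6 hold for both $s_O$ and $s_O^\bullet$.*

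## 4 Use cases

### 4.1 Branching-time logics

We use the models and semantics of [BN25, Section 4], where the upper bound $2^n$ is proved for all fragments of the four logics below.

**Corollary 9.** *For all large $n$, each of the following fragments has a separable sample, with two models, one proposition and $n$ states in total, whose separating formulas all have size at least $2^{n-33}$:*

- *modal logic with $\wedge$ and diamonds, over any non-empty set of actions;*
- *CTL with $\wedge$ and $\exists\mathbf X$;*
- *ATL with $\wedge$ and $\langle\!\langle\{1\}\rangle\!\rangle\mathbf X$;*
- *PCTL with $\wedge$ and $\mathbb P_{>0}\mathbf X$.*

*Proof.* Take the non-blocking sample of Proposition 12. For modal logic, give all actions the same transitions. For CTL, keep it unchanged. For ATL, let a single player choose the successor. For PCTL, choose the successor uniformly at random. In each case the modality means $\Diamond$. ∎

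### 4.2 Description logic

The concepts of $\mathcal{EL}$ with one role are the $\{\Diamond,\wedge\}$-formulas with an additional constant *true*. Their size depends on whether the examples share their elements.

**Corollary 10.** *Fix one role and a finite non-empty set of concept names. The worst-case number of distinct sub-concepts in a smallest $\mathcal{EL}$ concept separating positive from negative examples is:*

- $\Theta(2^n)$ *if the examples are elements of one interpretation with $n$ elements;*
- $2^{(1/2+o(1))\,n\log\log n/\sqrt{\log n}}$ *if they are separate pointed interpretations with $n$ elements in total.*

*Proof.* In the first case, the sub-concepts of a smallest solution have distinct extensions, so there are at most $2^n$ of them. In the second, apply Theorem 6 with *true* as one more proposition. The lower bounds are Proposition 12, applied to the disjoint union of its two structures, and Proposition 11. Their structures are non-blocking, so *true* can be eliminated from a separating concept at no cost. ∎

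## 5 Lower bounds

**Many small structures.** To match Proposition 7, we need about $n/m$ structures with $m\approx\sqrt{\log n}$ states each. Each must store a digit with $m^{1-o(1)}$ values, and each must be individually addressable by the formula.

**Proposition 11** (Proof C). $\log s^\bullet_{\{\Diamond,\wedge\}}(n)\ge(\frac12-o(1))\,n\log\log n/\sqrt{\log n}$, *even for non-blocking structures.*

*Proof sketch.* Almost all states of a positive structure form a dense graph, whose roughly $m^2$ adjacency bits are its address. The other $o(m)$ states store the digit. The negative structure forces a separating formula to query the addresses in rounds. In each round, every positive structure compares its address with one chosen by the formula, and updates its digit. Together the digits form a counter, which grows by at most one per round. ∎

Spreading a computation over many automata goes back to Kozen [Koz77], and reductions with many very small automata appear in Wehar's work [Weh25]. Here the point is to spend almost all states on the address, and to read it by side branches of the formula.

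**Diamonds and conjunctions.** Several initial states in one positive structure raise the bound to $2^n$.

**Proposition 12** (Proof D). *For all large $n$, there is a $\{\Diamond,\wedge\}$-separable sample with $n$ states and one proposition whose separating $\{\Diamond,\wedge\}$-formulas all have size at least $2^{n-33}$. It consists of one positive and one pointed negative structure, both non-blocking.*

*Proof sketch.* The positive structure is essentially a cycle of length $N$. Its initial states are tokens that rotate along it. A negative structure of constant size can remove any token, and must keep removing tokens as long as they leave a gap of about $\log N$ consecutive cells. A separating formula then needs its own sub-formula for almost every set of tokens with exactly one gap. The gap costs a factor of order $N$ in the number of sets, and the rotations win this factor back. ∎

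The next proof disables a modality by means of a sink, as in the modal lower bound of [BN25].

**Proposition 13.** *For $O=\{\Diamond,\Box,\wedge\}$ and $O=\{\Diamond,\Box,\vee\}$, we have $s^\bullet_O(n)=\Omega(2^n)$.*

*Proof.* Take the sample of Proposition 12, with positive initial states $I$ and negative initial state $r$. In both structures, add a new sink $\bot$ as a successor of every old state. This preserves the values of $\{\Diamond,\wedge\}$-formulas. By induction, it makes every $\{\Diamond,\Box,\wedge\}$-formula that contains $\Box$ false at all old states.

Next, replace the initial states by new unlabeled ones. The positive one has successor set $I$. The negative one has as successors $r$ and a new sink $\top$. If $\psi$ separates the old sample, then $\Box\psi$ separates the new one.

Conversely, a separating $\{\Diamond,\Box,\wedge\}$-formula has a conjunct that is true at the positive initial state and false at the negative one. This conjunct is neither a proposition nor a diamond. So it is $\Box\psi$, with $\psi$ true on $I$ and false at $r$. Thus $\psi$ contains no $\Box$ and separates the old sample. Lemma 4 gives the other fragment. ∎

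**No binary operator.** Here a formula is just a sequence of modalities, so the depth itself must reach $\Omega(2^n)$.

**Proposition 14** (Proof E). *For $O$ among $\{\Diamond,\Box\}$, $\{\neg,\Diamond\}$, $\{\neg,\Box\}$ and $\{\neg,\Diamond,\Box\}$, we have $s_O^\bullet(n)=\Omega(2^n)$.*

*Proof sketch.* We store a counter on a cycle with $N$ states. A block of about $\log N$ marked cells shows where the counter begins, and the counter skips all values that contain such a block. This is Kautz's numeration for synchronization codes [Kau65]. The difficulty is that cells can only be tested for being marked, so the counter must tolerate the loss of marks. We give a fixed nine-instruction program that does so. We then encode its runs as sequences of $\Diamond$ and $\Box$, using a constant number of further states. ∎

## 6 Conclusion and future work

With one action, Theorem 6 gives a stopping criterion of the right order for each basic modal fragment. In the fourth and fifth rows, the match is in the logarithm of the size. The general bound of [BN25] cannot be improved by more than a constant factor. For $\{\Box,\vee\}$ it can be improved by a factor $2^{n-o(n)}$, but the result is still far above the Landau-type bounds that periodicity arguments give.

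We have not classified fragments with graded modalities, or with the other temporal operators of CTL. Nor do we address the bounds of [BN25] for LTL and for automata. The rate in the fifth row relies on counting states, as [BN25] does. It would be interesting to know the rate when transitions are counted too.

## A Proof of Lemma 5

Let the propositions be $p_1,\dots,p_r$. To each structure, add states $\bot,h_0,\dots,h_r,g_1,\dots,g_r$. The only successor of $h_0$ is $\bot$. For $i\ge1$, the only successor of both $h_i$ and $g_i$ is $h_{i-1}$. The proposition $p$ holds exactly at $h_0$ and at the $g_i$. Each old state gets as additional successors all the $h_i$, and those $g_i$ for which it was labeled $p_i$.

The formula $p\wedge\Diamond^ip$ holds only at $g_i$. In a formula over $p_1,\dots,p_r$, replace each $p_i$ by $\Diamond(p\wedge\Diamond^ip)$. By induction, the result is false at all new states and has the original value at the old ones. So the new sample is separable.

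Conversely, we translate each formula $\psi$ over $p$ into a formula $\psi^*$ that has, in the old structures, the value of $\psi$ at the old states. Let $p^*:=\mathit{false}$ and $(\psi\wedge\chi)^*:=\psi^*\wedge\chi^*$. For $\Diamond\psi$ there are three cases.

- If $\psi$ holds at some $h_i$, let $(\Diamond\psi)^*:=\mathit{true}$.
- Otherwise, if $\psi$ holds at some $g_i$, let $(\Diamond\psi)^*:=p_i$.
- Otherwise, let $(\Diamond\psi)^*:=\Diamond\psi^*$.

Only the second case needs an argument. There $\psi$ has the conjunct $p$, since it would otherwise hold at $h_i$. So $\psi$ is false at all old states. On the new states, which have one successor each, $\psi$ is equivalent to a conjunction of formulas $\Diamond^tp$. If it also held at some $g_j$ with $j\ne i$, only $t=0$ could occur, and $\psi$ would hold at $h_0$. Hence $g_i$ is the only successor of an old state that can satisfy $\psi$, as required.

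Finally, we simplify constants away, using that $\Diamond\mathit{true}$ holds everywhere in non-blocking structures. A separating formula does not become a constant, and each sub-formula yields at most one sub-formula. ∎

## B Proof of Proposition 8

All samples used for lower bounds in this appendix are pointed.

**No modality.** There are finitely many formulas up to equivalence.

**Negation and a binary operator.** All five operators are definable, at the cost of a constant factor in size. We maintain a partition of the states, with a formula $\varphi_B$ defining each block $B$. We start from the partition by labels.

While some $\Diamond\varphi_C$ holds on a non-empty proper subset of a block $B$, we split $B$ using $\varphi_B\wedge\Diamond\varphi_C$ and $\varphi_B\wedge\neg\Diamond\varphi_C$. There are fewer than $n$ splits, and each adds at most four sub-formulas. At the end, by induction on formulas, every truth set is a union of blocks. It is thus defined by a formula of size $O(n)$.

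For the lower bound, the positive structure is a path of $n-1$ states, whose last state has a loop and is the only one labeled $p$. The negative structure is $\bot$. Separating them takes depth $n-2$.

**Both binary operators, no negation.** Add states $\top$ and $\bot$. Consider the pairs $(q,r)$ such that some $O$-formula is true at $q$ and false at $r$. We process them in order of the least depth of such a formula, and choose such a formula $\varphi_{q,r}$ for each. We maintain the conjunction $\alpha_q$ of the formulas $\varphi_{q,\cdot}$ chosen so far, and the disjunction $\beta_r$ of the formulas $\varphi_{\cdot,r}$ chosen so far.

By monotonicity, a formula of least depth for $(q,r)$ can be taken to be a proposition or a modal formula.

- If it is a proposition, we choose it.
- If it is $\Diamond\psi$, then $\psi$ is true at a successor $q'$ of $q$ and false on $\delta(r)\cup\{\bot\}$. The corresponding pairs are already processed, and we choose $\Diamond\alpha_{q'}$.
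- If it is $\Box\psi$, then $\psi$ is false at a successor $r'$ of $r$ and true on $\delta(q)\cup\{\top\}$. We choose $\Box\beta_{r'}$.

Each pair adds at most three sub-formulas. At the end, the truth set $T$ of any $O$-formula is defined by $\bigvee_{q\in T}\alpha_q$, which has size $O(n^2)$.

For the lower bound, let $m:=\lfloor(n-1)/2\rfloor$. The positive structure is a cycle of length $m$ with $p$ only at its last state. The negative one is a cycle of length $m+1$ with $p$ everywhere except at its last state. Both start at their first state. The first time at which $p$ is true in the former and false in the latter is $m(m+1)-1$. By monotonicity, this is the least depth of a separating formula.

**The fourth row.** Let $g(n)$ be the largest least common multiple of positive integers with sum at most $n$. Landau [Lan03] proved that $\ln g(n)\sim\sqrt{n\ln n}$.

Each formula of these fragments is equivalent to a conjunction of formulas $\Box^tp$, or to a disjunction of formulas $\Diamond^tp$. Their truth sets depend on $t$ only through the Boolean power $A^t$ of the adjacency matrix of the sample. It is classical [Sch70] that $A^{t+d}=A^t$ for all $t\ge(n-1)^2+1$. Here $d$ is the least common multiple of the periods of the strongly connected components that contain a cycle. Since $d\le g(n)$, size $O(n^2+g(n))$ suffices.

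For the lower bound we use cycles, as in [Chr86, BN25]. Take cycles whose lengths have sum at most $n-2$ and least common multiple $g(n-2)$. Label only the last state of each cycle with $p$. Add an unlabeled initial state that leads to the first state of each cycle. It satisfies $\Box^tp$ exactly when $t$ is a positive multiple of $g(n-2)$. With $\bot$ as the negative structure, this settles $\{\Box\}$ and $\{\Box,\wedge\}$. Lemma 4 gives the other two fragments. ∎

## C Proof of Proposition 11

In this appendix, formulas are $\{\Diamond,\wedge\}$-formulas. We use nine propositions, and apply Lemma 5 at the end. Five of them are the *letters* $\mathsf L,\mathsf E,\mathsf G,\#,\mathsf R$. The others are $\mathsf{end}$, $\mathsf{side}$, $\mathsf{name}$ and $\mathsf{zero}$.

We start with a simple form of the duality for trees [NT00].

**Lemma 15.** *For every formula $\beta$, there is a non-blocking structure with a set of states $D_\beta$ such that $\beta$ is false at all states of $D_\beta$, and every formula false at all of them implies $\beta$. Besides $\top$, the structure has at most one state per node of the syntax tree of $\beta$.*

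*Proof.* For a proposition $p$, let $D_p$ consist of one state with successor $\top$, labeled with all propositions but $p$. A formula false there has the conjunct $p$. Let $D_{\beta\wedge\beta'}:=D_\beta\cup D_{\beta'}$. Let $D_{\Diamond\beta}$ consist of one state with successor set $D_\beta$, labeled with all propositions. A formula false there has a conjunct $\Diamond\psi$ with $\psi$ false on $D_\beta$. The lemma follows by induction. ∎

### C.1 Addresses

Let $n$ be large. For an integer $m$, let $\Gamma$ be the set of subsets of $[1,m]$ of size $\lfloor m/2\rfloor$, with some linear order. An *address* is a tuple $\mathbf A=(A_1,\dots,A_m)\in\Gamma^m$, and addresses are ordered lexicographically.

Choose the least $m$ with $|\Gamma|^m\ge n$. Since $2^m/(m+1)\le|\Gamma|\le2^m$, we have $m\sim\sqrt{\log n}$. Let $M:=\lceil m/\log m\rceil$ and $h:=2\lceil\sqrt m\rceil$. Fix an injection $t\mapsto J_t$ from $[1,m]$ to the two-element subsets of $[0,h-1]$.

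The *gadget* of an address $\mathbf A$ has the following states.

- A path $u_{h-1}\to\dots\to u_0\to\bot$. Every $u_i$ is labeled $\mathsf{name}$, and $u_0$ is also labeled $\mathsf{zero}$.
- Unlabeled states $v_1,\dots,v_m$. The successors of $v_t$ are the $v_{t'}$ with $t'\in A_t$ and the $u_i$ with $i\in J_t$.
- A root labeled $\mathsf{side}$, with successors $v_1,\dots,v_m$.

For $t\in[1,m]$ and $A\in\Gamma$, let
$$\nu_t:=\bigwedge_{i\in J_t}\Diamond(\mathsf{name}\wedge\Diamond^i\mathsf{zero}),\qquad \beta_{t,A}:=\mathsf{side}\wedge\Diamond\Big(\nu_t\wedge\bigwedge_{t'\in A}\Diamond\nu_{t'}\Big).$$
In the gadget, $\mathsf{name}\wedge\Diamond^i\mathsf{zero}$ holds only at $u_i$, so $\nu_t$ holds only at $v_t$. Hence the root satisfies $\beta_{t,A}$ if and only if $A\subseteq A_t$, that is, $A=A_t$. The syntax tree of $\beta_{t,A}$ has $O(m^{3/2})$ nodes.

### C.2 The negative structure

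A *round* is a sequence of $P:=m(|\Gamma|+1)+1$ positions. For $t=1,\dots,m$, it has a *block* of positions $(t,A)$, with $A\in\Gamma$ in increasing order, followed by a block end. Its last position is a round end.

We repeat rounds forever. Each position $s\ge0$ gets a set of letters $\Sigma_s$ and a formula $\theta_s$.

- At a position $(t,A)$, let $\Sigma_s:=\{\mathsf L,\mathsf E,\mathsf G\}$ and $\theta_s:=\Diamond\beta_{t,A}$.
- At a block end, let $\Sigma_s:=\{\#\}$ and $\theta_s:=\Diamond\mathsf{side}$.
- At a round end, let $\Sigma_s:=\{\mathsf R\}$ and $\theta_s:=\Diamond\mathsf{side}$.

A word $w=a_0\cdots a_{T-1}$ is *scheduled* if $P$ divides $T$ and $a_s\in\Sigma_s$ for all $s$. For such a word, let
$$\Phi_w:=\Diamond\big(a_0\wedge\theta_0\wedge\Diamond(a_1\wedge\theta_1\wedge\cdots\Diamond(a_{T-1}\wedge\theta_{T-1}\wedge\mathsf{end})\cdots)\big).$$
For the empty word, this is $\mathsf{end}$.

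The negative structure has states $r_s$ for $s\in\mathbb Z_P$, and $r_0$ is initial. They are labeled with all propositions, except that $r_0$ lacks $\mathsf{end}$. The successors of $r_s$ are:

- the state $r_{s+1}$;
- a state $r'_s$ with successor $\top$, labeled with all propositions outside $\Sigma_s$;
- the states of $D_{\theta_s}$, in a copy of the structure from Lemma 15.

It has $O(Pm^{3/2})=2^{O(m)}=o(n)$ states.

**Lemma 16.** *Every $\Phi_w$ is false at $r_0$. Every formula $\varphi$ false at $r_0$ implies $\Phi_w$ for some scheduled word $w$ with $|w|<\mathsf{sz}(\varphi)$.*

*Proof.* The letter $a_s$ is false at $r'_s$, and $\theta_s$ is false on $D_{\theta_s}$. The first claim follows by downward induction on $s$, starting from the fact that $\mathsf{end}$ is false at $r_0$.

For the second claim, a formula false at $r_s$ has a conjunct false there. Either this conjunct is $\mathsf{end}$ and $s=0$ in $\mathbb Z_P$, or it is $\Diamond\psi$ with $\psi$ false at all successors of $r_s$. In the latter case, $\psi$ has a conjunct $a_s\in\Sigma_s$, it implies $\theta_s$, and it is false at $r_{s+1}$. We continue with $\psi$, which has smaller depth. ∎

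### C.3 The positive structures

We first define a partial deterministic automaton $\mathcal D$. It reads scheduled words in which some letters carry a *flag*. It checks that each block lies in $\mathsf L^*\mathsf E\mathsf G^*$ and has exactly one flag, and that the letters $\#$ and $\mathsf R$ have none.

The *verdict* of a round is its first flagged letter other than $\mathsf E$, or $\mathsf E$ if there is no such letter. The automaton stores a digit $z\in[0,M-1]$, initially $0$, and updates it at each letter $\mathsf R$:

- on verdict $\mathsf L$, it requires $z=M-1$ and resets $z$ to $0$;
- on verdict $\mathsf E$, it requires $z<M-1$ and increments $z$;
- on verdict $\mathsf G$, it keeps $z$.

It accepts if $z=M-1$. It need not count positions, because the word is scheduled. So $O(M)$ states suffice.

For an address $\mathbf A$, the structure $K_{\mathbf A}$ consists of the gadget of $\mathbf A$, a state $f$ labeled $\mathsf{side}$ with successor $\top$, and *main states* $(d,a,b)$. Here $d$ is a state of $\mathcal D$, $a$ is a letter, and $b\in\{0,1\}$ is a flag.

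The state $(d,a,b)$ is labeled $a$, and also $\mathsf{end}$ if $d$ is accepting. Its successors are:

- every $(d',a',b')$ such that $\mathcal D$ moves from $d$ to $d'$ on the letter $a'$ with flag $b'$;
- the root of the gadget if $b=1$, and $f$ if $b=0$.

The initial state is $(d_0,\mathsf R,0)$, where $d_0$ is the initial state of $\mathcal D$. Thus $K_{\mathbf A}$ has $m+O(\sqrt m)+O(M)=(1+o(1))m$ states.

Among the successors of a main state, only main states carry letters, and only the root or $f$ carries $\mathsf{side}$. So $\Diamond\beta_{t,A}$ holds at every main state with $b=0$. At a main state with $b=1$, it holds if and only if $A=A_t$.

Since $\mathcal D$ requires exactly one flag per block, we obtain the following: $K_{\mathbf A}$ satisfies $\Phi_w$ if and only if $\mathcal D$ accepts $w$ with flags exactly at the positions $(t,A_t)$.

Say that a round *calls* the address $\mathbf C$ if its blocks lie in $\mathsf L^*\mathsf E\mathsf G^*$ and have their letters $\mathsf E$ at the positions $(t,C_t)$. In $K_{\mathbf A}$, the verdict of such a round is $\mathsf L$, $\mathsf E$ or $\mathsf G$ according to whether $\mathbf A<\mathbf C$, $\mathbf A=\mathbf C$ or $\mathbf A>\mathbf C$.

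### C.4 Counting

The positive structures are $K_{\mathbf A^0},\dots,K_{\mathbf A^{k-1}}$, for addresses $\mathbf A^0<\dots<\mathbf A^{k-1}$. We take $k$ maximal such that the sample has at most $n$ states after applying Lemma 5. Then $k\sim n/m$, and enough addresses exist because $|\Gamma|^m\ge n$.

Suppose that all positive structures satisfy $\Phi_w$. Then every round of $w$ calls some address. Let $z_i$ be the current digit of $K_{\mathbf A^i}$, and consider the number $\sum_iz_iM^i$. It starts at $0$ and ends at $M^k-1$. A round that calls some $\mathbf A^i$ increases it by exactly one. Any other round only resets digits. So $w$ has at least $M^k-1$ rounds.

Conversely, one obtains such a word $w$ by always calling $\mathbf A^i$ for the least $i$ with $z_i<M-1$.

By Lemma 16, the sample is separable, and every separating formula has size at least $M^k$. All structures are pointed and non-blocking, so Lemma 5 applies. Finally,
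$$k\log M\sim\frac nm\log m\sim\frac{n\log\log n}{2\sqrt{\log n}}.\qquad∎$$

## D Proof of Proposition 12

Let $N:=n-27$ and $\ell:=\lceil\log N\rceil+1$, so that $2N\le2^\ell<4N$. The elements of $\mathbb Z_N$ are called *cells*. A *window* is a set of $\ell$ cyclically consecutive cells. Let $W:=[0,\ell-1]$ and $S_0:=\mathbb Z_N\setminus W$. Formulas are again $\{\Diamond,\wedge\}$-formulas.

We use three propositions $a,b,c$. Both structures contain $\top$, and a state $z$ labeled $\{a,b\}$ whose only successor is $\top$.

- The other states of the positive structure are the cells. Cell $i$ has successor $i+1$, and cell $0$ also has successor $z$. Every cell has $c$. Cell $i$ has $a$ if and only if $i\notin W$, and $b$ if and only if $i\ne0$. The set of initial states is $S_0+1$.
- The other states of the negative structure are the seven pairs $(k,k')\in[0,2]^2$ with $|k-k'|\le1$. The successors of $(k,k')$ are all pairs $(k',k'')$, together with $z$ if $k'\le k$. Every pair has $c$. The pair $(k,k')$ has $a$ if and only if $k'<k$, and $b$ if and only if $k'\le k$. The initial state is $(1,1)$.

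After applying Lemma 5, there are $N+11+16=n$ states. It remains to show that this sample is separable and requires size $2^{N-6}$.

A *configuration* is a pair $(S,k)$ with $S\subseteq\mathbb Z_N$ and $k\in[0,2]$. It has up to three *moves*:

- *remove*, to $((S\setminus\{0\})+1,\,k+1)$, if $0\in S$ and $k\le1$;
- *wait*, to $(S+1,\,k)$, if $S$ meets $W$;
- *pay*, to $(S+1,\,k-1)$, if $k\ge1$.

For a state $(k,k')$, the move with new counter $k'$ exists if and only if $(k,k')$ has every proposition that holds throughout $S$. A *witness* for $(S,k)$ is a formula that is true on $S$ and false at all states $(k,\cdot)$.

**Lemma 17.** *Suppose that $(S,k)$ has a move to $(S',k')$, and that $\psi$ is true on $S$ and false at $(k,k')$. Then a proper sub-formula of $\psi$ is a witness for $(S',k')$.*

*Proof.* Some conjunct of $\psi$ is false at $(k,k')$. It is not a proposition, because the move exists. So it is $\Diamond\psi'$, with $\psi'$ false at all states $(k',\cdot)$ and true at $i+1$ for all $i\in S\setminus\{0\}$. If $0\in S$ and $k'\le k$, then $\psi'$ is also false at $z$, and hence true at cell $1$. ∎

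**Lemma 18.** *A configuration $(S,k)$ has a witness if and only if $S$ is disjoint from some window.*

*Proof.* If $S$ meets every window, one can wait forever. By Lemma 17, there is then no witness.

Otherwise, every sequence of moves from $(S,k)$ is finite. Indeed, there are finitely many removals. After the last one, at least one move in every $N$ is a payment, and the counter never increases.

By well-founded induction on moves, we build a witness that is also true at $z$. It is a conjunction of one formula for each state $(k,k')$.

- If there is no move with new counter $k'$, take $b$ when $k'=k+1$, and $a$ when $k'=k$.
- Otherwise, let $\psi'$ be the witness built for the target of that move. Take $\Diamond\psi'$ when $k'=k+1$, and $\Diamond(c\wedge\psi')$ when $k'\le k$.

Each of these formulas is true on $S\cup\{z\}$ and false at $(k,k')$. For a removal, cell $0$ satisfies $\Diamond\psi'$ through $z$. ∎

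In particular, the sample is separable.

Let $\mathcal F$ be the family of subsets of $S_0$ that meet every window other than $W$. It is upward closed among the subsets of $S_0$. To count it, put the cells $-1$ and $\ell$ into a set, and choose the other $N-\ell-2$ cells of $S_0$ uniformly at random. Every window other than $W$ contains $-1$ or $\ell$, or consists of random cells. So the set lies outside $\mathcal F$ with probability at most $N2^{-\ell}\le1/2$. Hence $|\mathcal F|\ge2^{N-\ell-3}$.

Let $\varphi$ be a separating formula. Since $S_0+1$ meets $W$, Lemma 17 gives a sub-formula of $\varphi$ that is a witness for $(S_0+2,1)$. By waiting, one reaches $(S_0+t,1)$ for every $t\in[2,N]$.

Now suppose that $S$ and $S\setminus\{x\}$ are in $\mathcal F$, with $x\in S$. Then $N$ moves lead from $(S+t,1)$ to $((S\setminus\{x\})+t,1)$. We pay when the total rotation is $0$ modulo $N$, remove when $x$ is rotated to cell $0$, and wait otherwise. Therefore, for all $S'\subsetneq S$ in $\mathcal F$, a non-empty sequence of moves leads from $(S+t,1)$ to $(S'+t,1)$.

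By Lemma 17, for every $S\in\mathcal F$ and $t\in[2,N]$, some sub-formula of $\varphi$ is a witness for $(S+t,1)$. Let $\psi_{S,t}$ be one of least size. The same lemma gives
$$\mathsf{sz}(\psi_{S',t})<\mathsf{sz}(\psi_{S,t})\quad\text{whenever }S'\subsetneq S.\tag{1}$$

We claim that these formulas are pairwise distinct. If $\psi_{S,t}=\psi_{S',t'}$, then this formula is a witness for the set $(S+t)\cup(S'+t')$ with counter $1$.

- If $t\ne t'$, this set meets every window, which contradicts Lemma 18.
- If $t=t'$ and $S\ne S'$, then $S\cup S'\in\mathcal F$ strictly contains one of the two sets, say $S$. By minimality, $\mathsf{sz}(\psi_{S\cup S',t})\le\mathsf{sz}(\psi_{S,t})$, which contradicts (1).

Hence $\mathsf{sz}(\varphi)\ge(N-1)\,2^{N-\ell-3}\ge2^{N-6}$. ∎

## E Proof of Proposition 14

Let $N$ be large and odd. Let $\ell:=\lceil\log N\rceil+1$ and $D:=N-\ell-2$.

### E.1 A program with only long halting runs

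The program works on a cyclic tape $\mathbb Z_N$ whose cells are marked or unmarked. The cells $[1,D]$ are the *data*, and the cells $[-\ell,-1]$ are the *marker*. The cells $0$ and $D+1$ separate them.

Initially, exactly the marker is marked, the head is on cell $0$, and the control state is *idle*. After each instruction, the head moves up by one cell. An instruction can be executed only if all the cells it tests are marked. The table gives cells by their offsets from the head.

| No. | From | To | Test | Write |
|---|---|---|---|---|
| 1 | idle | idle | none | none |
| 2 | idle | carry | $[-\ell,-1]$ | none |
| 3 | carry | carry | $\{0\}$ | clear $-1$ |
| 4 | carry | carry | $[1,\ell-1]$ | clear $-1$ |
| 5 | carry | guard | none | clear $-1$, mark $0$ |
| 6 | guard | guard | $\{-\ell-1\}$ | none |
| 7 | guard | guard | none | clear $-\ell$ |
| 8 | guard | idle | none | clear $-1$ |
| 9 | idle | halt | $[-\ell,-1]\cup\{-\ell-2\}$ | none |

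No instruction writes to a cell that it tests.

**Lemma 19.** *The program has a halting run, and every halting run has at least $2^{N-6}$ instructions.*

*Proof.* Call $X\subseteq[1,D]$ *valid* if it does not contain $\ell$ consecutive cells. We order sets by $\sum_{i\in X}2^i$.

For a valid $X$ with $D\notin X$, let $j(X)\le D$ be the least $j\ge1$ such that $j\notin X$ and $[j+1,j+\ell-1]\not\subseteq X$. The next valid set after $X$ is
$$X^+:=\{j(X)\}\cup(X\cap[j(X)+1,D]).$$
Indeed, $X^+$ is valid and larger than $X$. If $Y>X$ is valid, then the highest cell where $X$ and $Y$ differ satisfies both conditions on $j$. Hence $Y\ge X^+$.

Call an idle configuration *regular* if its marked cells are a valid set $X$ together with some marker cells. The initial configuration is regular, with $X=\emptyset$. In a regular configuration, instructions 2 and 9 can be executed only with the head on cell $0$. Instruction 9 also requires $D\in X$.

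Suppose that instruction 2 is executed in a regular configuration with $D\notin X$. We show that the next idle configuration is regular, with data at most $X^+$.

On cell $j(X)$, neither instruction 3 nor instruction 4 can be executed. (If the test of instruction 4 extends beyond the data, it includes the unmarked cell $D+1$.) So instruction 5 is executed on some cell $j\le j(X)$. At that point the cells $[0,j-1]$ are unmarked, and the data is $\{j\}\cup(X\cap[j+1,D])\le X^+$. The only possible block of $\ell$ consecutive cells in this set is $[j,j+\ell-1]$.

The guard phase marks nothing, and it clears a cell of that block:

- If instruction 8 is executed on one of the cells $j+1,\dots,j+\ell$, it clears such a cell.
- Otherwise, instruction 6 or 7 is executed on cell $j+\ell$. Instruction 6 would test the unmarked cell $j-1$. So it is instruction 7, which clears $j$.

This proves the claim.

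Let $V$ be the number of valid subsets of $[1,D-1]$. By a union bound, $V\ge2^{D-1}(1-N2^{-\ell})\ge2^{D-2}$. A halting run must execute instruction 2 at least $V$ times, and then instruction 9. The first $V$ of these executions and the next execution of 2 or 9 all have the head on cell $0$. So the run has length at least $NV\ge N2^{N-\ell-4}\ge2^{N-6}$.

It remains to exhibit a halting run. It suffices to pass from $X$ to $X^+$ while keeping the whole marker. Execute instruction 2 on cell $0$, instruction 3 or 4 on each data cell below $j:=j(X)$, and instruction 5 on $j$. Let $i\le j+\ell-1$ be the first unmarked cell above $j$.

On each cell $t\in[j+1,i]$, we have $2-\ell\le t-\ell\le j-1$. If $t-\ell\ge0$, execute instruction 7, which clears a cell that is already unmarked. Otherwise execute instruction 6, which tests a marker cell. On cell $i+1$, execute instruction 8, which clears the unmarked cell $i$. Then stay idle until the head is back on cell $0$. Once $D\in X$, execute instruction 9. ∎

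### E.2 Encoding runs as sequences of modalities

Consider a formula $o_T\cdots o_1p$ with each $o_\tau\in\{\Diamond,\Box\}$. We write $q[\tau]$ for the truth value of $o_\tau\cdots o_1p$ at $q$, and call it the value of $q$ at *time* $\tau$.

For $\tau\ge1$, the value $q[\tau]$ is the disjunction (if $o_\tau=\Diamond$) or conjunction (if $o_\tau=\Box$) of the values of the successors of $q$ at time $\tau-1$. We therefore also write $\Diamond$ and $\Box$ for these Boolean operations. A state with one successor simply delays its value. So a state on a suitably labeled cycle of length 16 can produce any 16-periodic sequence of values. We call such a state a *clock*.

**Codes.** The code of an instruction $e$ is the following sequence of 16 modalities, listed by increasing time:
$$\mathsf{code}(e):=h_1\,\Diamond\;h_2\,\Box\;h_3\,\Box\;h_4\,\Box\;h_5\,\Box\;h_6\,\Box\;h_7\,\Box\,\Diamond\,\Box.$$
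Here:

- $h_1=\Diamond$ if and only if $e$ marks offset $d_1:=0$;
- $h_2=\Box$ if and only if $e$ clears offset $d_2:=-1$;
- $h_3=\Box$ if and only if $e$ clears offset $d_3:=-\ell$;
- $h_4,\dots,h_7$ give the number of $e$ in binary.

The modalities at even positions do not depend on $e$. Step $t\ge0$ of a run, which has the head on cell $t$ modulo $N$, occupies the times $16t+1,\dots,16t+16$.

**The tape.** We take states $x_i$ for $i\in\mathbb Z_N$, where $x_i$ has successor $x_{i+1}$. At time $\tau$, tape cell $c$ is stored in $x_{16c-\tau}$, with *true* meaning marked. As $N$ is odd, this is a bijection between cells and states. We label $x_{16c}$ with $p$ exactly when $c$ is a marker cell. At time $16t+s$, the cell at offset $d$ from the head is stored in $x_{16d-s}$.

For each $i\in\{1,2,3\}$, we add a write gadget at $j:=16d_i-2i$. For large $N$, the three indices $j$ and the three indices $j+1$ are all distinct. We give $x_j$ a second successor $y_i$, labeled like $x_{j+1}$. The successors of $y_i$ are $x_{j+2}$ and a clock $\sigma_i$. Then $x_j[1]=x_{j+1}[0]$, and for $\tau\ge2$,
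$$x_j[\tau]=o_\tau\big(\xi,\;o_{\tau-1}(\xi,\sigma_i[\tau-2])\big),\qquad\text{where }\xi:=x_{j+2}[\tau-2]=x_{j+1}[\tau-1].$$
If $o_\tau\ne o_{\tau-1}$, this equals $\xi$ by the absorption law. Otherwise it equals $o_\tau(\xi,\sigma_i[\tau-2])$.

One of $\tau-1$ and $\tau$ is even, so every sequence of codes has the same modality at that time. We let $\sigma_i[\tau-2]$ be neutral for this modality, that is, *false* for $\Diamond$ and *true* for $\Box$. The only exception is $\tau\equiv2i\pmod{16}$, where we take the opposite value.

On a sequence of codes, the gadget therefore passes $\xi$ on unchanged, unless $\tau\equiv2i\pmod{16}$ and $h_i$ equals the modality that follows it. In that case it performs the prescribed write at offset $d_i$. So the states $x_i$ carry out exactly the writes of the encoded instructions. The tests of step $t$ can be read at time $16t+13$, since no instruction writes to a cell that it tests.

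**Reading the formula.** We add sinks $\top$ and $\bot$. We also add a state $\lambda_0^\Diamond$ with successors $\top$ and $\bot$, and a state $\lambda_0^\Box$ with no successor. For $\tau\ge1$, the value $\lambda_0^o[\tau]$ is true if and only if $o_\tau=o$.

For $k\in[1,29]$, we add a state $\lambda_k^o$ with the single successor $\lambda^o_{k-1}$. By convention, let $o_{-15},\dots,o_0$ be $\mathsf{code}(1)$. For $k\le15$, we label $\lambda_k^o$ with $p$ exactly when $o_{-k}=o$. Then, whenever $\tau-k\ge-15$, the value $\lambda_k^o[\tau]$ is true if and only if $o_{\tau-k}=o$.

**Checking the run.** For each instruction $e$, we add a state $z_e$ whose successors are the $x_{16d-13}$ for the offsets $d$ that $e$ tests. Let $\tau$ be a positive multiple of 16, and consider two conditions.

1. The modalities $o_{\tau-31},\dots,o_{\tau-3}$, followed by $\Box\Diamond\Box$, form $\mathsf{code}(e)\,\mathsf{code}(e')$ for instructions such that $e'$ starts in the control state where $e$ ends.
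2. For each instruction $e'$, either $o_{\tau-15},\dots,o_{\tau-3}$ differs from the first 13 modalities of $\mathsf{code}(e')$, or $z_{e'}[\tau-2]$ is true.

Together they can be written as a conjunction of disjunctions of the values $\lambda_k^o[\tau-2]$ and $z_{e'}[\tau-2]$. This expression does not depend on $N$ or $\tau$. For each disjunction, we add a state whose successors are the states occurring in it.

Finally, we add a state $\mathsf{ok}$ labeled $p$. Its successors are these disjunction states, and the first state of a path of 15 states that leads back to $\mathsf{ok}$. The labels not specified above are irrelevant.

Suppose that $o_{\tau-2},o_{\tau-1},o_\tau$ are $\Box,\Diamond,\Box$. Then $\mathsf{ok}[\tau]$ is true if and only if $\mathsf{ok}[\tau-16]$ is true and conditions 1 and 2 hold. Moreover, $z_{e'}[\tau-2]$ then says that the cells tested by $e'$ are marked at time $\tau-3$.

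**The sample.** The negative structure is $\bot$. The positive structure has the following initial states:

- $\mathsf{ok}$ and $\top$;
- a clock that is true exactly at the multiples of 16;
- the sixteen states $\lambda_k^o$, with $k\in[0,15]$, which together say that the last 16 modalities are $\mathsf{code}(9)$.

Suppose that $o_T\cdots o_1p$ is separating. Then 16 divides $T$, and the sequence ends with $\mathsf{code}(9)$. In particular $T>0$. Condition 1 at time $\tau$ ensures that the previous code also ends with $\Box\Diamond\Box$. By downward induction, conditions 1 and 2 therefore hold at all positive multiples of 16 up to $T$.

So $o_1,\dots,o_T$ encodes a sequence of instructions that leads from *idle* to *halt*. The tape is then simulated correctly, and condition 2 says that all tests succeed. Hence the sequence is a halting run. Conversely, the code of any halting run gives a separating formula.

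By Lemma 19, the sample is $\{\Diamond,\Box\}$-separable and requires depth at least $2^{N-6}$.

Each of the three fragments with negation can express all formulas $o_T\cdots o_1p$. Each of its formulas is equivalent to some $o_T\cdots o_1p$ or $o_T\cdots o_1\neg p$ of the same depth. The second kind is false at $\top$, so the same lower bound applies.

The sample has $N+O(1)$ states. Every initial state other than $\mathsf{ok}$ reaches only $O(1)$ states, so it can be given its own positive structure. This makes the sample pointed, still with $N+O(1)$ states. Taking the largest odd $N$ that fits within $n$ states completes the proof. ∎
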